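\documentclass[final,times,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newdefinition{assumption}[theorem]{Assumption}
\newdefinition{example}[theorem]{Example}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of the Suboptimality Estimate for Nonlinear Model Predictive Control with Adaptive Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A theorem of Pannek bounds the closed loop cost of a model predictive controller whose horizon varies in a bounded range. It assumes a relaxed Lyapunov inequality in each step, and two inequalities which relate the current horizon to the largest one. We prove this theorem, with the same constant, by multiplying these two inequalities and summing the product. The controller belonging to the largest horizon cancels in the product, so the two inequalities can be replaced by a single, strictly weaker one. The original proof is already short and we keep its telescoping sum; the simplification concerns the estimate for a single step.
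\end{abstract}

\end{frontmatter}

\section{Introduction}

Nonlinear model predictive control (NMPC) approximates an optimal control problem on an infinite horizon by a sequence of finite horizon problems. At each sampling instant one such problem is solved and the first value of the minimizing control is applied, see \cite{MRRS2000}. Truncating the horizon may destroy stability. One remedy is to add terminal constraints or costs \cite{KG1988,CA1998}. Another, which we follow here, is to verify a relaxed Lyapunov inequality for the finite horizon value function. Summing this inequality along the closed loop bounds the accumulated cost, an argument going back to relaxed dynamic programming \cite{LR2006,GR2008,GP2009}.

If the horizon is adapted online, consecutive inequalities involve different value functions and their sum no longer telescopes. Pannek \cite[Theorem 7]{P2011} recovered a performance bound by assuming two further inequalities, which compare the controller in use with the one for the largest horizon. The same result and argument appear in Jahn and Pannek \cite[Theorem 4.3]{JP2011}; see also the treatment of adaptive horizons in \cite{GP2011}. Under other hypotheses, varying horizons have been handled by accumulating slack \cite{G2010}, by allowing the horizon only to decrease \cite[Remark 6.5]{PW2011}, or by using terminal conditions \cite{K2016}.

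Our aim is to simplify the proof of Pannek's theorem. The proofs in \cite{P2011,JP2011}, which are the shortest known to us, estimate a single step by successive substitutions. They bound the prescribed suboptimality degree by that of the current controller, bound the latter by the degree of the long horizon controller, multiply by the stage cost, write the long horizon degree as a quotient, and finally exchange the stage costs. We replace this chain by one operation: \emph{the two assumed inequalities are multiplied}. Their product says that the long horizon value function decreases by at least a given multiple of the decrease of the current one. It contains neither a suboptimality degree nor the long horizon controller, and it can be summed at once.

The gain is modest in length, since the earlier proofs take less than a page, and the summation is the classical one. The product also shows which part of the hypothesis is needed: one inequality with one constant per step, for any fixed reference horizon.

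Section \ref{sec:setup} fixes the notation. Section \ref{sec:main} contains the theorem and its proof, which uses no outside result. In Section \ref{sec:strategies} we add a short termination argument for two prolongation strategies of \cite{P2011}. The examples in Section \ref{sec:examples} examine the hypothesis and the constant, and Section \ref{sec:conclusion} concludes.

\section{Setup and Preliminaries}\label{sec:setup}

We use the setting of \cite{P2011}. The system is
\[
x(n+1)=f(x(n),u(n)),\qquad x(0)=x_0,
\]
with states in $\X$, control values in $\U$ and stage cost $l:\X\times\U\to[0,\infty)$. A control sequence $u$ is \emph{admissible} for $x$ if its trajectory $x_u(\cdot,x)$ remains in $\X$. We suppose that each $x\in\X$ has an admissible control value. For $N\in\N\cup\{\infty\}$ let
\[
V_N(x):=\inf_{u\text{ admissible}}\ \sum_{k=0}^{N-1}l(x_u(k,x),u(k)).
\]
For finite $N$ this number is finite and we suppose it to be attained. The \emph{NMPC feedback} $\mu_N(x)$ is the first element of a minimizer. We write
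\[
\Delta_N(x,u):=V_N(x)-V_N(f(x,u))
\]
for the decrease of $V_N$ in one step.

The \emph{local suboptimality degree} $\alpha(N)$ at $x$ is the largest $\alpha$ such that $\alpha\,l(x,\mu_N(x))\le\Delta_N(x,\mu_N(x))$. A strict inequality would leave room to increase $\alpha$, so whenever the degree exists we have
\begin{equation}\label{eq:degree}
\alpha(N)\,l(x,\mu_N(x))=\Delta_N(x,\mu_N(x)).
\end{equation}
This remains true if one admits only $\alpha\in[0,1]$. Indeed, prepending $u$ to a minimizer for $f(x,u)$ and dropping the last term gives $\Delta_N(x,u)\le l(x,u)$, so the inequality cannot be strict for $\alpha=1$ either.

\section{Suboptimality under Horizon Adaptation}\label{sec:main}

Given horizons $(N_j)_{j\in\N_0}$ in $\N$, the \emph{closed loop} is $x(j+1)=f(x(j),u_j)$ with $u_j:=\mu_{N_j}(x(j))$. We abbreviate
\[
l_j:=l(x(j),u_j),\qquad D_N(j):=V_N(x(j))-V_N(x(j+1)),
\]
and denote the closed loop cost from time $n$ on by $V_\infty^{\mu}(x(n)):=\sum_{j\ge n}l_j$. For a prescribed $\overline\alpha\in(0,1)$, the adaptive scheme of \cite{P2011} adjusts $N_j$ until the \emph{relaxed Lyapunov inequality}
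\begin{equation}\label{eq:lyap}
\overline\alpha\,l_j\le D_{N_j}(j)
\end{equation}
holds. Different horizons are related by the following condition, which is \cite[Assumption 6]{P2011} for one state $x$ and one pair of horizons $N,\widetilde N$.

\begin{assumption}\label{ass:compare}
The expressions below are defined, and there are constants $C_l,C_\alpha>0$ with
\begin{align}
l(x,\mu_N(x))&\le C_l\,l(x,\mu_{\widetilde N}(x))\,
\frac{\Delta_{\widetilde N}(x,\mu_N(x))}{\Delta_{\widetilde N}(x,\mu_{\widetilde N}(x))},\label{eq:A1}\\
\alpha(N)&\le\frac{\alpha(\widetilde N)}{C_\alpha}.\label{eq:A2}
\end{align}
\end{assumption}

We use the convention $0\cdot\infty=0$.

\begin{theorem}\label{thm:main}
Let $\overline\alpha\in(0,1)$ and $N^\star\in\N$. For every $j\in\N_0$, suppose that \eqref{eq:lyap} holds and that Assumption \ref{ass:compare} holds for $x=x(j)$, $N=N_j$, $\widetilde N=N^\star$ with constants $C_l(j)$, $C_\alpha(j)$. Then for every $n\in\N_0$,
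\begin{equation}\label{eq:main}
\alpha_C V_\infty(x(n))\le\alpha_C V_\infty^{\mu}(x(n))\le V_{N^\star}(x(n))\le V_\infty(x(n)),
\end{equation}
where $\alpha_C:=\overline\alpha\,\inf_{j\ge n}c_j$ and $c_j:=C_\alpha(j)/C_l(j)$.
\end{theorem}

\begin{proof}
The left sides of \eqref{eq:A1} and \eqref{eq:A2} are nonnegative, the second by \eqref{eq:lyap}, so we may multiply the two inequalities. By \eqref{eq:degree}, the left sides multiply to $D_{N_j}(j)$, and on the right $\alpha(N^\star)\,l(x,\mu_{N^\star}(x))$ cancels the denominator. This leaves
\begin{equation}\label{eq:product}
c_j\,D_{N_j}(j)\le D_{N^\star}(j).
\end{equation}
By \eqref{eq:lyap} and \eqref{eq:product},
\begin{equation}\label{eq:sum}
\alpha_C\sum_{j\ge n}l_j\ \le\ \sum_{j\ge n}c_j\,D_{N_j}(j)\ \le\ \sum_{j\ge n}D_{N^\star}(j)\ \le\ V_{N^\star}(x(n)),
\end{equation}
since all terms are nonnegative, the last series telescopes and $V_{N^\star}\ge0$. This is the middle inequality of \eqref{eq:main}. The first holds because $(u_j)_{j\ge n}$ is admissible for $x(n)$, and the last because truncating a control sequence does not increase its cost.
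\end{proof}

For $N^\star=\max_jN_j$, Theorem \ref{thm:main} gives \cite[Theorem 7]{P2011} with the same constant. The minimum defining $\alpha_C$ there is written here as an infimum, so it need not be attained. The proof does not use $N^\star\ge N_j$, and it needs no discussion of the signs on the right of \eqref{eq:A1} and \eqref{eq:A2}. Moreover, Assumption \ref{ass:compare} enters only through \eqref{eq:product}, so we have also proved the following.

\begin{corollary}\label{cor:one}
Let $\overline\alpha\in(0,1)$ and $N^\star\in\N$, and let $(N_j)$ be any sequence of horizons, bounded or not. If \eqref{eq:lyap} and \eqref{eq:product} hold for all $j\in\N_0$ with some numbers $c_j\ge0$, then \eqref{eq:main} holds for all $n\in\N_0$ with $\alpha_C=\overline\alpha\,\inf_{j\ge n}c_j$.
\end{corollary}

Condition \eqref{eq:product} evaluates value functions at closed loop states only. It also covers steps at which the closed loop rests at an equilibrium. There the quotient in \eqref{eq:A1} may be undefined, whereas \eqref{eq:product} reads $0\le0$ for any $c_j$.

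As usual, conclusions about the state require a definite stage cost. Suppose that $\X$ carries a metric $d$, that $l(x,u)\ge\rho(d(x,x^*))$ for a continuous, strictly increasing $\rho$ with $\rho(0)=0$, and that $\alpha_C>0$ for $n=0$. Then $\sum_jl_j<\infty$ gives $x(j)\to x^*$, and $D_{N^\star}\ge0$ gives $\rho(d(x(j),x^*))\le V_{N^\star}(x(j))\le V_{N^\star}(x_0)$.

\section{Adaptation Strategies}\label{sec:strategies}

To find a suitable horizon, two iterations are proposed in \cite[Section 4.2]{P2011}. Both can be treated as a single map, without solving for the horizon by logarithms. This section is independent of Theorem \ref{thm:main}.

Fix the current state and an integer $\hat N\ge2$. For $\gamma>0$ and integers $M$ put
\[
g(\gamma,M):=\gamma^2\Big(\frac{\gamma}{\gamma+1}\Big)^{M-\hat N}.
\]
The a priori estimate of \cite{GP2009} assigns to a horizon $N\ge\hat N$ a number $\gamma(N)>0$ and the estimated degree $1-g(\gamma(N),N)$. We regard $\gamma(\cdot)$ as given and say that $N$ \emph{passes} if $g(\gamma(N),N)\le1-\overline\alpha$.

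The function $g$ decreases from $\infty$ to $0$ in $M$, and for $M\ge\hat N$ it increases in $\gamma$. For $\vartheta\ge1$ let $\Phi_\vartheta(N)$ be the least integer $M$ with
\[
g(\vartheta\gamma(N),M)\le1-\overline\alpha.
\]
Then $\Phi_1$ is the map $\Phi$ of \cite[Theorem 12]{P2011}. The map $\Psi$ of \cite[Theorem 15]{P2011} is $\Phi_\vartheta$, because its increment $\delta$ is chosen there as the gap between $\overline\alpha$ and the estimated degree.

\begin{proposition}\label{prop:termination}
Let $N^{(0)}\ge\hat N$.
\begin{enumerate}
\item[(i)] If all sufficiently large horizons pass and $\vartheta\ge1$, then the iteration $N^{(k+1)}=\Phi_\vartheta(N^{(k)})$ reaches a passing horizon after finitely many steps.
\item[(ii)] Suppose that the iterates $N^{(k+1)}=\Phi_1(N^{(k)})$ satisfy $N^{(k)}\ge\hat N$ and $|N^{(k+2)}-N^{(k+1)}|\le\theta\,|N^{(k+1)}-N^{(k)}|$ for some $\theta\in[0,1)$ and all $k$. Then they are eventually constant, and their limit passes.
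\end{enumerate}
\end{proposition}

\begin{proof}
(i) If $N\ge\hat N$ does not pass, then for every $M\le N$
\[
g(\vartheta\gamma(N),M)\ge g(\vartheta\gamma(N),N)\ge g(\gamma(N),N)>1-\overline\alpha.
\]
Hence $\Phi_\vartheta(N)>N$, and the iterates increase until one passes.

(ii) The nonnegative integers $|N^{(k+1)}-N^{(k)}|$ decrease strictly until they vanish. A fixed point of $\Phi_1$ passes by definition.
\end{proof}

\section{Examples}\label{sec:examples}

The first example shows that \eqref{eq:lyap} alone gives no performance bound, and that the constant in Theorem \ref{thm:main} cannot be enlarged by any universal factor.

\begin{example}
Let $0<\varepsilon<1/2$, $0<q\le1$, $\X=\{1,2,3\}\times[0,\infty)$ and $\U=\{0,1\}$. Define the dynamics and the cost by
\[
\begin{array}{c|c|c|c}
x&u&f(x,u)&l(x,u)\\\hline
(1,s)&0,1&(2,s)&s\\
(2,s)&0&(1,qs)&\varepsilon s\\
(2,s)&1&(3,s)&\varepsilon^2s\\
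(3,s)&0,1&(3,0)&2s
\end{array}
\]
Then
\[
V_1(1,s)=s,\quad V_1(2,s)=\varepsilon^2s,\quad V_2(1,s)=(1+\varepsilon^2)s,\quad V_2(2,s)=(\varepsilon+q)s,
\]
and $\mu_2(2,s)=0$ for $s>0$. Start at $x_0=(1,1)$ with $N_{2k}=1$ and $N_{2k+1}=2$. The closed loop is $x(2k)=(1,q^k)$, $x(2k+1)=(2,q^k)$. The local degrees are $1-\varepsilon^2$ at even times and $1-q\varepsilon$ at odd times, so \eqref{eq:lyap} holds with $\overline\alpha=1-\varepsilon$.

For $q=1$ the closed loop is periodic and has infinite cost, although $V_\infty(x_0)\le3+\varepsilon^2$.

For $q<1$ and $\varepsilon<1-q$, Assumption \ref{ass:compare} holds with $N^\star=2$ and $C_l(j)=1$. We may take $C_\alpha(j)=1$ at odd times and
\[
C_\alpha(j)=\frac{1-q-\varepsilon+\varepsilon^2}{1-\varepsilon^2}\in(0,1)
\]
at even times. Since $V_\infty^\mu(x_0)=(1+\varepsilon)/(1-q)$, the middle inequality of \eqref{eq:main} becomes
\[
\frac{1-q-\varepsilon+\varepsilon^2}{1-q}\le1+\varepsilon^2.
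\]
Both sides tend to $1$ as $\varepsilon\to0$, while $\overline\alpha\to1$ and $\alpha_C\to1-q$.
\end{example}

The second example shows that \eqref{eq:product} is strictly weaker than Assumption \ref{ass:compare}.

\begin{example}
Consider five states $p,y,z,w,o$ with the following transitions, labelled by their costs:
\[
p\xrightarrow{\,4\,}y\xrightarrow{\,3\,}o,\qquad
p\xrightarrow{\,5\,}z\xrightarrow{\,1\,}w\xrightarrow{\,9\,}o,\qquad
o\xrightarrow{\,0\,}o.
\]
We have $V_1(p)=4$, $V_1(y)=V_2(y)=3$, $V_2(p)=6$ and $V_2(z)=10$. Take $x_0=p$, $N_0=1$ and $N_j=N^\star=2$ for $j\ge1$. The closed loop is $p,y,o,o,\dots$, and \eqref{eq:lyap} holds with $\overline\alpha=1/4$. Since $D_1(0)=1$ and $D_2(0)=3$, Corollary \ref{cor:one} applies with $c_j=1$. However, $\mu_2$ steers $p$ to $z$, so $\Delta_2(p,\mu_2(p))=-4$. Thus there is no positive degree $\alpha(2)$ at $p$, and \eqref{eq:A2} fails for every $C_\alpha>0$.
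\end{example}

\section{Conclusion}\label{sec:conclusion}

Pannek's estimate for NMPC with adaptive horizon follows from one product, \eqref{eq:product}, and one sum, \eqref{eq:sum}. Together with the relaxed Lyapunov inequality, the product is all that the estimate needs, and it does not involve the long horizon controller. We have not addressed how to guarantee a positive lower bound on the numbers $c_j$ from properties of the system, which would turn the estimate into an a priori statement.

\end{document}
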